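# Optimal Coresets for Item Response Theory Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Item Response Theory (IRT) models explain the answers of $n$ examinees to $m$ test items by latent parameters. Frick, Krivošija and Munteanu (2024) showed that one small weighted subset of the examinees, a *coreset*, approximates the losses of all items within a factor $1\pm\varepsilon$. For the 2PL model on data of complexity $\mu$, the best known size is $\mu/\varepsilon^2$ times logarithmic factors. We determine the optimal size up to a constant factor, jointly in $m$, $\mu$ and $\varepsilon$. It is always $O(m+\sqrt{\mu/\varepsilon})$, and it is $\Theta(\log(\mu)/\sqrt\varepsilon)$ for a constant number of items. For the 3PL model, with no assumption on the data, we prove that the optimal size is $\Theta(\frac m\varepsilon\log(1+\frac{\varepsilon n}m))$. Both sizes are attained deterministically in polynomial time. We also improve the bounds for reducing the number of items.

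## 1 INTRODUCTION

An IRT model gives each examinee $j\in[n]$ an ability and each item $i\in[m]$ a curve that maps abilities to success probabilities. A standard fitting method alternates between estimating the abilities and estimating the curves. In large assessments, hundreds of thousands of examinees answer a few dozen items. Updating the curves then means solving $m$ problems with two or three variables and very many terms.

Frick et al. (2024) proposed to solve all $m$ problems on one weighted subset of the examinees. For the two parameter logistic (2PL) model, their main result (Theorem 3.2 there) gives a coreset of size
$$\tilde O\big(\mu^3\varepsilon^{-4}(\log^4 n+\log m)\big),$$
where $\mu$ measures how close the data is to being separable. Their argument combines a sampling bound for logistic regression with a union bound over the items. Substituting the later sampling bound of Munteanu and Omlor (2024, Theorem 1.6) gives
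$$O\big(\mu\varepsilon^{-2}(\log^3(\mu\log(2m)/\varepsilon)+\log m)\big).\tag{1}$$
To our knowledge, (1) is the state of the art. We improve on it by using the geometry of the problem: all items share the same points, and these points lie on a line.

### 1.1 Our Contributions

1. We determine the optimal size of 2PL coresets (Theorem 3.2):

   | number of items | optimal size |
   |---|---|
   | $m\le\sqrt\mu$ | $\Theta\big(m\,\varepsilon^{-1/2}\log(2\mu/m^2)\big)$ |
   | $\sqrt\mu\le m\le\mu/\varepsilon^2$ | $\Theta\big(m+\sqrt{\mu/\varepsilon}\big)$ |
   | $m\ge\mu/\varepsilon^2$ | $\Theta\big(\mu\varepsilon^{-2}\log(2m\varepsilon^2/\mu)\big)$ |

   This never exceeds (1). For fixed $m$, the dependence on $\mu$ drops from linear to logarithmic, and $\varepsilon^{-2}$ drops to $\varepsilon^{-1/2}$.

2. We determine the optimal size of 3PL coresets, and of 2PL coresets when $\mu$ is unbounded (Theorem 3.4).

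3. We improve the bounds for the other half of the alternation, in which the items are reduced (Theorems 3.3 and 3.5).

### 1.2 Related Work

**Coresets for Logistic Regression.** Munteanu et al. (2018) introduced $\mu$ after ruling out sublinear coresets in general. Their bound in dimension $d$ was improved to $\tilde O(\mu^2d/\varepsilon^2)$ by Mai et al. (2021) and to $\tilde O(\mu d/\varepsilon^2)$ by Munteanu and Omlor (2024). Dexter et al. (2024) proved space lower bounds of $\tilde\Omega(d/\varepsilon^2)$ and $\tilde\Omega(\mu d)$. These do not cover a single covariate with an intercept, which is the case arising in IRT.

**Summaries in Small Dimension.** For the hinge loss on a line and one label vector, Andoni et al. (2020) gave an additive-error sketch of size $O(\varepsilon^{-1/2})$, as well as multiplicative sketches that need no bound on $\mu$. We borrow their step of cutting a line both by length and by mass. Preserving barycenters of groups is a technique from zonoid approximation (Matoušek, 1996; Li et al., 2023). The exponent $1/2$, with a lower bound by piecewise linear approximation, is also known for medians on a line (Baker et al., 2020; Huang et al., 2023). Our problem asks for relative error under $m$ labelings at once.

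**Discrepancy.** Reweighting by repeated partial coloring (Lovett and Meka, 2015) follows Reis and Rothvoss (2020, 2022), who recently also obtained linear-size $\ell_1$ sparsifiers (Reis and Rothvoss, 2026). Our Lemma A.2 is a variance-sensitive form of their approximate Carathéodory argument. Partial colorings for prefixes of permutations go back to Spencer, Srinivasan and Tetali.

## 2 PRELIMINARIES

**IRT Models.** The data is a matrix $Y\in\{-1,1\}^{m\times n}$, where $Y_{ij}=1$ means that examinee $j$ passes item $i$. In the 3PL model, an item with parameters $(a,b,c)$, $c\in[0,1)$, is passed at ability $\theta$ with probability
$$P(\theta)=c+\frac{1-c}{1+\exp(-a\theta+b)}.$$
The 2PL model is the case $c=0$. For fixed abilities $\theta_j$ and weights $w\in\mathbb R^n_{\ge0}$, the loss of item $i$ is
$$f_i^w=-\sum_{j:Y_{ij}=1}w_j\ln P(\theta_j)-\sum_{j:Y_{ij}=-1}w_j\ln(1-P(\theta_j)).\tag{2}$$
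We always omit the superscript when $w=\mathbf 1$. With $\ell(z)=\ln(1+e^z)$, $\beta_j=(\theta_j,-1)$ and $\eta=(a,b)$, the 2PL loss is $f_i^w(\eta)=\sum_jw_j\ell(-Y_{ij}\langle\beta_j,\eta\rangle)$.

**Coresets for the IRT Framework.** A vector $w\ge0$ is a *$(1+\varepsilon)$-coreset* if $|f_i^w-f_i|\le\varepsilon f_i$ for every item $i$ and all parameter values. Its *size* is its number of nonzero entries.

Let $X_{(i)}$ be the matrix with rows $-Y_{ij}\beta_j$. A matrix $X$ is *$\mu$-complex* if $\|(X\eta)^+\|_1\le\mu\|(X\eta)^-\|_1$ for all $\eta$, where the superscripts select the positive and negative entries. An input is $\mu$-complex if every $X_{(i)}$ is. This is the $\mu_1$-complexity of Frick et al., except that we do not require $\mu<\min\{m,n\}$.

For reducing the items, the roles are exchanged. The vectors $\alpha_i=(a_i,b_i)$ with $a_i>0$ and the numbers $c_i$ are fixed, and the items are weighted. Examinee $j$ has the matrix $X_{(j)}$ with rows $-Y_{ij}\alpha_i$. As in Frick et al., the variable $(\theta,-1)$ is then relaxed to an arbitrary $\eta\in\mathbb R^2$.

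Our upper bounds hold for $\mu\ge1$ and $\varepsilon<1/2$. Our lower bounds hold for $\mu\ge2$ and $\varepsilon\le1/144$. Running times count operations on real numbers.

**Constructing Coresets.** We say that $w$ *preserves* a linear form $L$ if $L(w)=L(\mathbf 1)$. By Carathéodory's theorem for cones, any $D$ forms are preserved by some $w\ge0$ of size at most $D$, which can be found by Gaussian elimination. Lemma A.2 extends this by approximating many further forms.

## 3 CORESETS FOR IRT MODELS

### 3.1 2PL Models

Write $z_+=\max\{z,0\}$ and define the ReLU loss $R_i^w(\eta)=\sum_jw_j(-Y_{ij}\langle\beta_j,\eta\rangle)_+$. Let $\xi$ be a standard logistic random variable. A classical smoothing identity (cf. Chen and Mangasarian, 1996) is
$$\mathbb E(z-\xi)_+=\int_{-\infty}^z\frac{dt}{1+e^{-t}}=\ell(z).\tag{3}$$
In an IRT model, the difficulty parameter can absorb $\xi$.

**Lemma 3.1.** *A vector $w\ge0$ is a $(1+\varepsilon)$-coreset for the 2PL model if and only if $|R_i^w-R_i|\le\varepsilon R_i$ on $\mathbb R^2$ for all $i$.*

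*Proof.* By (3) and the symmetry of $\xi$, we have $f_i^w(a,b)=\mathbb E R_i^w(a,b+\xi)$. Conversely, $R_i^w(\eta)=\lim_{\lambda\to\infty}f_i^w(\lambda\eta)/\lambda$. Both operations preserve the inequalities. ∎

Next we split $R_i^w$ into a convex part that does not involve the labels and a linear part that does (cf. Patrini et al., 2016). The convex part is common to all items. We approximate it on a partition that is fine only where some item has small loss. The linear part has two coefficients per item. For few items we preserve them exactly. For many items we control them through two test points per item. The two parts give the two terms of our main result.

**Theorem 3.2.** *Let $m_0=\min\{m,\sqrt\mu\}$, $m_1=\min\{m,\mu/\varepsilon^2\}$ and*
$$k^*=\frac{m_0}{\sqrt\varepsilon}\log\frac{2\mu}{m_0^2}+m_1\log\frac{2m}{m_1}.$$
*Every $\mu$-complex 2PL input with $m$ items has a $(1+\varepsilon)$-coreset of size $O(k^*)$, computable in deterministic polynomial time. There is such an input on which every $(1+\varepsilon)$-coreset has size $\Omega(k^*)$.*

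Unlike sampling, the construction reads the labels. It also accepts weighted inputs, so it can be run on the output of the algorithm of Frick et al., which is $3\mu$-complex by Lemma 3.1. This gives size $O(k^*)$ with constant probability in time $\tilde O(n)+\operatorname{poly}(m,\mu,1/\varepsilon,\log n)$.

The vectors $\alpha_i$ need not lie on a line, so Lemma 3.1 is unavailable for reducing the items. There we treat $\xi$ as a third coordinate.

**Theorem 3.3.** *Let every $X_{(j)}$, $j\in[n]$, be $\mu$-complex, and let $n_1=\min\{n,\mu/\varepsilon^2\}$. The 2PL model has a $(1+\varepsilon)$-coreset of $O(\mu/\varepsilon+n_1\log(2n/n_1))$ items. This is optimal whenever $n\ge\mu/\varepsilon$.*

### 3.2 3PL Models

For the 3PL model, Frick et al. state coresets of $O(\mu^2\sqrt m\,\varepsilon^{-2}(\log^2m+\log n))$ items and of $O(\mu^4\sqrt n\,\varepsilon^{-3}(\log^2n+\log m))$ examinees (Theorem 3.3 and Corollary A.24 there). Both statements require the rows with label $1$ and the rows with label $-1$ to be $\mu$-complex separately. As written, this cannot be satisfied. Since $a_i>0$ and $\beta_j=(\theta_j,-1)$, rows with the same label share their sign in one coordinate, so no finite $\mu$ qualifies.

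For reducing the examinees, no hypothesis is needed. Among examinees with the same answer, the summands of (2) are monotone in the ability. It therefore suffices to approximate the prefix counts of $4m$ sorted lists.

**Theorem 3.4.** *Every input has a $(1+\varepsilon)$-coreset for the 3PL model of size*
$$O\Big(\frac m\varepsilon\log\Big(1+\frac{\varepsilon n}m\Big)\Big),$$
*computable in deterministic polynomial time. It approximates (2) for all monotone curves $P:\mathbb R\to(0,1)$ simultaneously.*

*For all $m$ and $n$, this size is optimal up to a constant factor, even if $c\in[0,1)$ is fixed. If $c>0$ and $n\ge40$, the lower bound holds on $3$-complex inputs.*

Thus a bound on the complexity of $X_{(i)}$ does not help in the 3PL model. The lower bound carries over to reducing the items, by taking $\alpha=(1,\theta)$ in place of $\beta=(\theta,-1)$. So for $n\ge\varepsilon m$, no sublinear set of items has relative error on all of $\mathbb R^2$ in general. Combining (3) with a standard sampling bound gives the following substitute.

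**Theorem 3.5.** *Let $c_i\in[c_{\min},1/2]$ with $c_{\min}>0$, and put $\Lambda(\eta)=m\ln(1/c_{\min})+\sum_i|\langle\alpha_i,\eta\rangle|$. For every $\kappa\ge2$, a weighted sample of $O(\kappa\varepsilon^{-2}\log(\kappa n))$ items satisfies, with probability at least $9/10$,*
$$|f_j^w(\eta)-f_j(\eta)|\le\varepsilon\big(f_j(\eta)+\Lambda(\eta)/\kappa\big)\qquad\text{for all }j\in[n],\ \eta\in\mathbb R^2,$$
*where $f_j$ is the 3PL loss of examinee $j$. The sampling distribution is computable in time $O(m)$.*

The relative error is at most $2\varepsilon$ wherever $\Lambda\le\kappa f_j$. For constant $c_{\min}$, the analysis of Frick et al. derives this inequality with $\kappa=O(\mu^2)$ from their hypotheses (proofs of their Lemmas A.11–A.13). Wherever it holds, $O(\mu^2\varepsilon^{-2}\log(2\mu n))$ items suffice, and the dependence on $m$ disappears.

## 4 CONCLUSIONS

For reducing the examinees, the worst-case coreset size is now known up to constant factors in both models. Our lower bounds concern reweighted subsets and make no claim about other data structures. It remains open whether the term $\mu/\varepsilon$ in Theorem 3.3 can be reduced, and what the optimal sizes are for multidimensional abilities. We have not evaluated the constructions experimentally.

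## A OMITTED PROOFS

### A.1 Technical Details on Reweighting

We use Theorem 1 of Levy et al. (2017), a deterministic version of the Lovett–Meka theorem, applied to each vector and its negative.

**Theorem A.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $u_r\in\mathbb R^s$ and $\lambda_r\ge0$ satisfy $\sum_re^{-\lambda_r^2/16}\le s/64$. Then one can find in deterministic polynomial time an $x\in[-1,1]^s$ with at least $s/2$ coordinates in $\{-1,1\}$ and $|\langle u_r,x\rangle|\le C_0\lambda_r\|u_r\|_2$ for all $r$.*

**Lemma A.2.** *Let $C_1=(128C_0)^2$. Suppose we are given $D$ linear forms, a probability vector $p\in\mathbb R^n$, vectors $\phi_r$ with $0\le\phi_r\le p$ coordinatewise and $\langle\phi_r,\mathbf 1\rangle\le V_r$, and tolerances $0<\Delta_r\le V_r$. If*
$$k\ge C_1\Big(1+D+\sum_r\exp\Big(-\frac{k\Delta_r^2}{C_1V_r}\Big)\Big),\tag{4}$$
*then one can find in deterministic polynomial time a $w\ge0$ of size at most $k$ that preserves the forms and satisfies $|\langle\phi_r,w-\mathbf 1\rangle|\le\Delta_r$ for all $r$.*

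*Proof.* Add $\langle p,\cdot\rangle$ to the forms and start from $w=\mathbf 1$. We shrink the support in rounds, keeping all forms preserved and all tolerances met.

Suppose the current size is $s>k$. Since $\langle p,w\rangle=1$, the set $J$ of support indices with $w_jp_j\le2/s$ has at least $s/2$ elements. The vectors $u_r=(w_j\phi_{rj})_{j\in J}$ satisfy
$$\|u_r\|_2^2\le(2/s)\langle\phi_r,w\rangle\le4V_r/s.$$
Give $u_r$ the parameter $\lambda_r=4\Delta_r\sqrt{k/(C_1V_r)}$. For each form, with coefficients $L_j$, add the vector $(w_jL_j)_{j\in J}$ with parameter $0$. By (4), the sum in Theorem A.1 is at most $k/C_1\le|J|/64$.

Let $x$ be the resulting vector. After negating it if necessary, at least $s/8$ of its coordinates equal $-1$. Replace $w_j$ by $w_j(1+x_j)$ for $j\in J$. The forms remain preserved, the size drops to at most $7s/8$, and $\langle\phi_r,w\rangle$ changes by at most
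$$2C_0\lambda_r\sqrt{V_r/s}=\frac{\Delta_r}{16}\sqrt{k/s}.$$
Over all rounds so far, the numbers $\sqrt{k/s}$ sum to at most $(1-\sqrt{7/8})^{-1}<16$. So the tolerances remain met. ∎

### A.2 Upper Bounds for the 2PL Model

In this subsection, arbitrary nonzero vectors $v_1,\dots,v_n\in\mathbb R^2$ take the place of the $\beta_j$, and all $m$ labelings are $\mu$-complex. For the ReLU loss, this includes weighted inputs. Put
$$N^w(\eta)=\sum_jw_j|\langle v_j,\eta\rangle|,\qquad s_i^w=\sum_jw_jY_{ij}v_j.$$
Then
$$2R_i^w(\eta)=N^w(\eta)-\langle s_i^w,\eta\rangle,\qquad N\le2\mu R_i.\tag{5}$$

We assume that the $v_j$ span the plane, so that $N$ is a norm. If they span a line, drop the second coordinate and the second test point below. Lemma A.3 then needs just one form.

Choose two $N$-unit vectors with the largest absolute determinant as the basis for $\eta$, and write the $v_j$ in the dual basis. By Cramer's rule, this Auerbach basis satisfies
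$$\|\eta\|_\infty\le N(\eta),\qquad\sum_j|v_{j1}|=\sum_j|v_{j2}|=1.\tag{6}$$

**Lemma A.3.** *There are $O(m_0\varepsilon^{-1/2}\log(2\mu/m_0^2))$ linear forms such that every $w\ge0$ preserving them satisfies $|N^w-N|\le2\varepsilon\min_iR_i$ on $\mathbb R^2$.*

*Proof.* Let $H(\eta)=N(\eta)-\max_i|\langle s_i,\eta\rangle|$. By (5), $N/\mu\le H\le2\min_iR_i$. The functions $N^w$, $N$ and $H$ are even and positively homogeneous. So it suffices to ensure $|N^w-N|\le\varepsilon H$ at the points $(1,t)$ and $(t,1)$ with $t\in[-1,1]$.

The two cases are symmetric. Write $G^w(t)=N^w(1,t)$ and $H(t)=H(1,t)$. Each $G^w$ is convex and piecewise linear. By (6), $G$ is $1$-Lipschitz and $H\ge1/\mu$. For $I=[u,v]$ define
$$\operatorname{bend}(I)=(v-u)\big(G'(v^-)-G'(u^+)\big).$$
This is monotone under inclusion, and $\operatorname{bend}([-1,1])\le4$. We use two facts.

(a) *If $w$ preserves the three forms $G^w(u)$, $(G^w)'(u^+)$ and $(G^w)'(v^-)$, then $|G^w-G|\le\operatorname{bend}(I)$ on $I$.* Indeed, both convex functions lie between the two lines through $(u,G(u))$ with slopes $G'(u^+)$ and $G'(v^-)$.

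(b) *For every integer $q\ge1$, $I$ can be cut into at most $2q$ intervals of bend at most $\operatorname{bend}(I)/q^2$.* Cut $I$ into $q$ equal parts. Also cut where $G'$ passes each of the $q-1$ equally spaced levels between $G'(u^+)$ and $G'(v^-)$.

By (a), we need a partition into intervals $J$ with $\operatorname{bend}(J)\le\varepsilon\min_JH$. If $m\ge\sqrt\mu$, apply (b) with $q=\lceil2\sqrt{\mu/\varepsilon}\rceil$.

Now let $m<\sqrt\mu$. Apply (b) with $q=2m$, so that all bends are at most $1/m^2$. Cut further at the fewer than $2m$ breakpoints of $\max_i|\langle s_i,(1,t)\rangle|$. On each piece $G-H$ is affine, so $H$ is convex and has the same slope increments as $G$. Cut each piece at a minimizer of $H$. We obtain $O(m)$ intervals on which $H$ is convex and monotone.

Fix one of them, $I=[u,v]$, and assume by reflection that $H$ is nondecreasing. The function $K(t)=(v-u)(H'(t)-H'(u^+))$ is nonnegative and nondecreasing. Let $L=\lceil\log_2(\mu/m^2)\rceil$. Cut $I$ wherever $H$ or $K$ passes one of the levels $2^l/\mu$, $0\le l\le L$. We claim that each of the $O(L+1)$ pieces $J=[x,y]$ satisfies $\operatorname{bend}(J)\le H(x)$.

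- If $H(x)\ge2^L/\mu$, then $\operatorname{bend}(J)\le1/m^2\le H(x)$.
- If $K(y^-)\le1/\mu$, then $\operatorname{bend}(J)\le K(y^-)\le H(x)$.
- Otherwise each of $H$ and $K$ stays between two consecutive levels inside $J$. Thus $H(y)\le2H(x)$ and $K(y^-)\le2K(x^+)$. Since $H'(u^+)\ge0$, the latter gives $H'(y^-)-H'(x^+)\le H'(x^+)$. Hence
$$\operatorname{bend}(J)\le(y-x)H'(x^+)\le H(y)-H(x)\le H(x).$$

Finally, apply (b) with $q=\lceil\varepsilon^{-1/2}\rceil$ to every piece. This gives $O(m(L+1)\varepsilon^{-1/2})$ intervals of the required kind. ∎

The next lemma covers both losses. For $\varphi(z)=z_+$ or $\varphi=\ell$, let
$$F_i^w(\eta)=\sum_jw_j\varphi(-Y_{ij}\langle v_j,\eta\rangle),\qquad\Phi^w(\eta)=\sum_jw_j\big(\varphi(\langle v_j,\eta\rangle)+\varphi(-\langle v_j,\eta\rangle)\big).$$
Since $\varphi(z)-\varphi(-z)=z$ and $\varphi(z)\ge z_+$, we have
$$2F_i^w(\eta)=\Phi^w(\eta)-\langle s_i^w,\eta\rangle,\qquad\|\eta\|_\infty\le N(\eta)\le2\mu F_i(\eta).\tag{7}$$

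**Lemma A.4.** *Suppose that every $w\ge0$ preserving $D$ given forms satisfies $|\Phi^w-\Phi|\le2\varepsilon\min_iF_i$. Then some $w\ge0$ of size $O(D+m_1\log(2m/m_1))$ satisfies $|F_i^w-F_i|\le9\varepsilon F_i$ on $\mathbb R^2$ for all $i$.*

*Proof.* If $m\le\mu/\varepsilon^2$, preserve the $D$ forms and the $2m$ coordinates of the $s_i^w$. Carathéodory's theorem and (7) give the claim. So let $m>m_1=\mu/\varepsilon^2$.

*Test points.* By (7), the set $U_i=\{\eta/F_i(\eta):\eta\ne0\}$ is bounded. Choose two of its elements $u_{ir}=\eta_{ir}/F_i(\eta_{ir})$, $r=1,2$, whose absolute determinant is at least half the supremum. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2004). By Cramer's rule, every $u\in U_i$ is a combination of $u_{i1},u_{i2}$ with coefficients in $[-2,2]$.

Suppose that $w$ preserves the $D$ forms and that $|F_i^w-F_i|\le\varepsilon F_i$ at $\eta_{i1}$ and $\eta_{i2}$. Then (7) gives $|\langle s_i^w-s_i,u_{ir}\rangle|\le4\varepsilon$. Hence $|\langle s_i^w-s_i,\eta\rangle|\le16\varepsilon F_i(\eta)$ for all $\eta$. Using (7) again, $|F_i^w-F_i|\le9\varepsilon F_i$ everywhere.

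*Approximating the $2m$ test values.* Summing $\varphi(z)\ge\varphi(0)+z/2$ over $j$ gives $n\varphi(0)\le F_i+N/2\le2\mu F_i$. Let $p$ be the probability vector proportional to $1/n+\|v_j\|_1$. By (6), the normalizing sum is at most $3$. Therefore
$$\varphi(-Y_{ij}\langle v_j,\eta\rangle)\le\varphi(0)+\|v_j\|_1\|\eta\|_\infty\le6\mu p_jF_i(\eta).$$
Apply Lemma A.2 to the $2m$ vectors with coordinates $\varphi(-Y_{ij}\langle v_j,\eta_{ir}\rangle)/(6\mu F_i(\eta_{ir}))$, with $V=1/(6\mu)$ and $\Delta=\varepsilon V$. The sum in (4) equals $2m\exp(-k/(6C_1m_1))$. It is at most $m_1$ once $k\ge6C_1m_1\ln(2m/m_1)$. So (4) holds for a $k$ of the claimed order. ∎

**Proof of the upper bound in Theorem 3.2.** For $\varphi(z)=z_+$ we have $\Phi^w=N^w$. Apply Lemmas A.3 and A.4 with $\varepsilon/9$, followed by Lemma 3.1.

The sets $\{N\le1\}$ and $\{R_i\le1\}$ are polygons with at most $2n$ vertices, and the determinants are maximized at vertices. All cuts in Lemma A.3 are computed from explicit piecewise linear functions. So the construction takes polynomial time. ∎

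**Proof of the upper bound in Theorem 3.3.** We keep the notation of this subsection, so the $v_j$ are now the item vectors, and take $\varphi=\ell$. By (7), $\Phi\le2F_i+N\le4\mu F_i$. Let $\delta=\varepsilon/(2\mu)$. By Lemma A.4, it suffices to find $O(1/\delta)$ forms whose preservation implies $|\Phi^w-\Phi|\le\delta\Phi$.

The zonotope $Z^w=\sum_jw_j[-1,1]\,(v_j,-1)\subset\mathbb R^3$ has support function $\zeta^w(\eta,t)=\sum_jw_j|\langle v_j,\eta\rangle-t|$. By (3), $\Phi^w(\eta)=\mathbb E\zeta^w(\eta,\xi)$. So it suffices to ensure $(1+\delta)^{-1}Z\subseteq Z^w\subseteq(1+\delta)Z$. We work in the span of $Z$, which contains $Z^w$.

Dudley (1974) showed that, for fixed $d$, a convex body in the unit ball of $\mathbb R^d$ is contained in a polytope with $O(\delta^{-(d-1)/2})$ facets at Hausdorff distance at most $\delta$. Apply this with $d\le3$ to $Z$ and to its polar, each in John position. We obtain polytopes
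$$(1+\delta)^{-1}Z\subseteq Q_1\subseteq Z\subseteq Q_2\subseteq(1+\delta)Z,$$
where $Q_1$ has $O(1/\delta)$ vertices and $Q_2$ has $O(1/\delta)$ facets.

Preserving $\zeta^w$ at the facet normals of $Q_2$ gives $Z^w\subseteq Q_2$. Each vertex of $Q_1$ can be written as $\sum_jx_j(v_j,-1)$ with $|x_j|\le1$. Preserving the three coordinates of $\sum_jw_jx_j(v_j,-1)$ for every vertex gives $Q_1\subseteq Z^w$. ∎

### A.3 Lower Bounds for the 2PL Model

By Lemma 3.1 we may argue with the ReLU loss. An input with fewer than $m$ items is filled up by repeating an item.

**Lemma A.5.** *Some $\mu$-complex input requires size $\Omega(m_0\varepsilon^{-1/2}\log(2\mu/m_0^2))$.*

*Proof.* Let
$$Q=\max\{1,\lfloor\sqrt{\mu/12}\rfloor\},\quad m'=\min\{m,Q\},\quad L=\lfloor\log_2(Q/m')\rfloor,\quad W=2\lceil\varepsilon^{-1/2}\rceil.$$
Place two examinees at each ability $1,\dots,QW$. For $i\in[m']$ put $t_i=(i-1)2^LW$. Both examinees fail item $i$ at abilities up to $t_i$. Exactly one passes at each ability in the *window* $t_i+1,\dots,t_i+W$. Both pass above the window.

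*Complexity.* If $Q=1$, the window contains all abilities and the input is $1$-complex. Otherwise, let $S$ be the sum of $|ax-b|$ over the abilities $x$ in the window. Then $R_i(a,b)\ge S\ge|a|W^2/4$. Some $x$ in the window has $|ax-b|\le S/W$, so
$$N(a,b)\le2QW(S/W+|a|QW)\le10Q^2S\le\mu R_i(a,b).$$
Thus the input is $\mu$-complex.

*Size.* Fix $i$ and $r=2^lW$ with $0\le l\le L$, and let $F^w(t)=R_i^w(1,t)$. For $t\in[t_i,t_i+r]$, only examinees with abilities in $(t_i,t_i+r]$ contribute, so $F(t)\le2r^2$. Let $h=\lfloor2\sqrt\varepsilon r\rfloor+1\le3\sqrt\varepsilon r$. For an integer $u$ with $[u,u+2h]\subseteq[t_i,t_i+r]$,
$$F(u)-2F(u+h)+F(u+2h)=2\sum_{x\in\mathbb Z}(h-|x|)_+=2h^2>8\varepsilon r^2.$$
If a coreset $w$ had no examinee with ability in $(u,u+2h)$, then $F^w$ would be affine on $[u,u+2h]$. The left side would then be at most $4\varepsilon\cdot2r^2$, a contradiction.

Hence $(t_i+r/2,t_i+r)$ contains at least $\lfloor1/(12\sqrt\varepsilon)\rfloor\ge1$ coreset points. These $m'(L+1)$ intervals are disjoint. The claim follows since $m'=\Theta(m_0)$ and $L+1=\Theta(\log(2\mu/m_0^2))$. ∎

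The second bound uses a standard fact in the spirit of Kashin (1977).

**Lemma A.6.** *There is an integer $C_2$ such that for every $h\ge1$ there are $A_1,\dots,A_{C_2h}\in\{-1,1\}^h$ with $\frac1{C_2h}\sum_r|\langle A_r,y\rangle|\ge\|y\|_2/4$ for all $y\in\mathbb R^h$.*

*Proof.* Choose the signs at random. For a fixed unit vector $y$, the terms are independent and subgaussian with an absolute constant. Their mean lies in $[1/\sqrt2,1]$ by Khintchine's inequality. So their average lies in $[1/2,3/2]$ except with probability $2e^{-\Omega(C_2h)}$.

For large $C_2$, some choice of signs achieves this on a whole $1/8$-net of the sphere, which has at most $17^h$ points. The average is a seminorm in $y$. Its maximum on the sphere is therefore at most $\frac32\cdot\frac87<2$, and its minimum is at least $\frac12-\frac28$. ∎

**Lemma A.7.** *Some $\mu$-complex input requires size $\Omega(m_1\log(2m/m_1))$.*

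*Proof.* We may assume $\bar m=\lfloor m/(4C_2)\rfloor\ge1$, since the bound is otherwise constant. Let
$$B=\min\{\lfloor\mu/2\rfloor,\bar m\},\quad h=\min\{\lfloor(48\varepsilon)^{-2}\rfloor,\lfloor\bar m/B\rfloor\},\quad L=1+\Big\lfloor\log_2\frac{\bar m}{Bh}\Big\rfloor,\quad T=hL.$$
Then $Bh=\Theta(m_1)$ and $L=\Theta(\log(2m/m_1))$. Let $\mathcal S$ consist of the empty set and the sets
$$S_{r,\sigma}=\{(e,l)\in[h]\times[L]:\sigma_lA_{r,e}=1\},\qquad r\in[C_2h],\ \sigma\in\{-1,1\}^L.$$

Create $B$ blocks. Each has $T$ *main* examinees, indexed by $[h]\times[L]$, and $T$ *auxiliary* examinees. Add $T$ examinees outside the blocks. All these examinees have ability $1$. For each block and each $S\in\mathcal S$, create an item that is failed exactly by the block's auxiliary examinees and its main examinees in $S$. This uses at most $2C_2Bh2^L\le m$ items.

Every item is failed by between $T$ and $2T$ examinees and passed by between $T$ and $2BT$. Since $2B\le\mu$, the input is $\mu$-complex. To obtain full rank, add two examinees of ability $0$ with opposite answers. They keep the input $\mu$-complex and play no further role.

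The value $R_i^w(1,0)$ is the total weight of the failing examinees of ability $1$. Fix a block, and let $y$ be the restriction of $w-\mathbf 1$ to its main examinees, with columns $y_1,\dots,y_L\in\mathbb R^h$. Comparing the items for $S$ and for $\emptyset$ shows that the sum of $y$ over $S$ has absolute value at most $3\varepsilon T$. Since $S_{r,-\sigma}$ is the complement of $S_{r,\sigma}$, Lemma A.6 gives
$$6\varepsilon T\ge\max_{r,\sigma}\sum_l\sigma_l\langle A_r,y_l\rangle=\max_r\sum_l|\langle A_r,y_l\rangle|\ge\frac14\sum_l\|y_l\|_2\ge\frac{\|y\|_1}{4\sqrt h}.$$
Thus $\|y\|_1\le T/2$. Each omitted main examinee contributes $1$ to $\|y\|_1$, so the coreset has size at least $BT/2$. ∎

The harder of the two inputs proves the lower bound in Theorem 3.2. Lemma A.7, with $(\theta,-1)$ replaced by its linear image $(1,\theta)$, proves the optimality claim in Theorem 3.3.

### A.4 Reducing the Examinees in the 3PL Model

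**Lemma A.8.** *Given $M$ lists, each consisting of distinct elements of $[n]$, one can find in deterministic polynomial time a $w\ge0$ of size $O(\frac M\varepsilon\log(1+\frac{\varepsilon n}M))$ under which every prefix of every list has weight within a factor $1\pm3\varepsilon$ of its length.*

*Proof.* We may assume that $q=1/\varepsilon$ is a power of two. If $n\le Mq$, take $w=\mathbf 1$. Otherwise let $r_0$ be the power of two in $[n/M,2n/M)$.

For a list, let $T_r$ be the set of its first $r$ elements, or the whole list if it is shorter. The *grid* consists of $1,\dots,q$ and, for each power of two $\rho\in[q,n)$, the $q$ multiples of $\varepsilon\rho$ in $(\rho,2\rho]$. It suffices to ensure
$$\big|w(T_r)-|T_r|\big|\le\varepsilon r\quad\text{at all grid points }r.\tag{8}$$
Indeed, any other length $r$ lies between grid points $r'<r''\le2r$ with $r''-r'\le\varepsilon r$, and $w(T_{r'})\le w(T_r)\le w(T_{r''})$.

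For grid points $r\le r_0$, we preserve $w(T_r)$ exactly. This takes $O(Mq\log(1+\varepsilon n/M))$ forms.

Now let $\rho=2^lr_0$ with $l\ge0$, and put $b_l=\lceil2^{l/2}\rceil$. If $b_l\le q$, call the points $\rho+tb_l\varepsilon\rho$ with integer $0\le t\le q/b_l$ *anchors*. There are at most $2q/b_l$ of them. If $b_l>q$, use $0$ as the only anchor. We preserve $w(T_r)$ at all anchors, which takes $O(Mq)$ forms over all lists and all $l$.

Every grid point $r\in(\rho,2\rho]$ has an anchor $\bar r\le r$ with $r-\bar r\le2b_l\varepsilon\rho$. Apply Lemma A.2 with uniform $p$ and, for each list and each such $r$,
$$\phi=\frac1n\mathbf 1_{T_r\setminus T_{\bar r}},\qquad V=\frac{2b_l\varepsilon\rho}n,\qquad\Delta=\frac{\varepsilon\rho}n.$$
Meeting these tolerances implies (8). Each $l$ contributes $Mq$ vectors, and they satisfy $\Delta^2/V\ge2^{l/2}/(4Mq)$. For $k\ge4C_1Mq$, the sum in (4) is therefore at most $Mq\sum_l\exp(-2^{l/2})=O(Mq)$. So (4) holds for a $k$ of the claimed order. ∎

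**Proof of Theorem 3.4.** *Upper bound.* For each item and each answer, list the examinees who gave that answer, once by increasing and once by decreasing ability. For monotone $P$, the summands of each sum in (2) are nonnegative and nonincreasing along one of these lists. So each sum is a nonnegative combination of prefix weights. Apply Lemma A.8 with $M=4m$ and $\varepsilon/3$.

*Lower bound.* We may assume $n\ge40$. Put $g=\lceil n/5\rceil$ and $\bar n=n-4g\in[n/10,g]$. Let $m'=\min\{m,\bar n\}$ and $T=\lfloor\bar n/m'\rfloor$.

There are $\bar n$ *main* examinees. For $i\in[m']$, block $i$ has $T$ of them, with abilities $i-\varepsilon^{T+1-s}$ for $s=1,\dots,T$. Any remaining ones have ability $0$. A main examinee fails item $i\in[m']$ exactly if the ability is less than $i$. Further items are repetitions.

Add $2g$ *padding* examinees at each of the abilities $0$ and $-m'$. If $c>0$, half of each group passes all items and half fails all items. If $c=0$, all of them fail.

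For $c>0$, this input is $3$-complex. To see this, let $z(\theta)=a\theta-b$. The padding contributes $g(|z(0)|+|z(-m')|)$ to both the positive and the negative part of $X_{(i)}\eta$. The main examinees contribute at most twice this amount, since $|z(\theta)|\le2|z(0)|+|z(-m')|$ on $[0,m']$.

Fix $i\in[m']$ and $r\in[T]$, and let $t=i-\varepsilon^{T-r}\in[i-1,i)$. Evaluate the loss of item $i$ at $(a,b)=\lambda(1,t)$, divide by $\lambda$, and let $\lambda\to\infty$. A failing examinee contributes $w_j(\theta_j-t)_+$. A passing examinee contributes $0$: for $c>0$ its loss is bounded by $\ln(1/c)$, and for $c=0$ its ability exceeds $t$. So the limit is
$$\varepsilon^{T-r}\sum_{s\le r}w_{i,s}(1-\varepsilon^{r+1-s}),$$
where $w_{i,s}$ are the weights in block $i$. The factors in parentheses lie in $[1-\varepsilon,1]$. Hence the prefix weights $W_r=\sum_{s\le r}w_{i,s}$ of a coreset satisfy $|W_r-r|\le3\varepsilon r$. In particular, $W_{r'}>W_r$ whenever $r'>(1+8\varepsilon)r$.

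Define $r_0=0$ and $r_{l+1}=\lfloor(1+8\varepsilon)r_l\rfloor+1$. By induction, $1+8\varepsilon r_l\le(1+8\varepsilon)^l$. Each range $(r_l,r_{l+1}]$ with $r_{l+1}\le T$ contains the index of a coreset point. So each block contains at least
$$\Big\lfloor\frac{\ln(1+8\varepsilon T)}{\ln(1+8\varepsilon)}\Big\rfloor=\Omega\big(\varepsilon^{-1}\log(1+\varepsilon T)\big)$$
coreset points. If $m\le\bar n$, summing over the blocks gives the claim. Otherwise the sum is $\Omega(n)$, which also suffices. ∎

### A.5 Reducing the Items in the 3PL Model

**Theorem A.9** (Li et al., 2001). *Let a class of $[0,1]$-valued functions have pseudo-dimension $d$, and let $\gamma,\nu,\delta\in(0,1/2]$. With probability $1-\delta$, an i.i.d. sample of size $O(\gamma^{-2}\nu^{-1}(d\log\frac1\nu+\log\frac1\delta))$ satisfies $|\hat x-x|\le\gamma(\hat x+x+\nu)$ for the mean $x$ and the sample mean $\hat x$ of every function in the class.*

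In particular, $|\hat x-x|\le4\gamma x+2\gamma\nu$.

**Proof of Theorem 3.5.** Let $N(\eta)=\sum_i|\langle\alpha_i,\eta\rangle|$, and handle rank one as in Section A.2. A weighted median computation finds a minimizer $t^*$ of $N(t,1)$ in time $O(m)$. Use the $N$-normalized multiples of $(1,0)$ and $(t^*,1)$ as the basis for $\eta$. Then $|\eta_2|\le N(\eta)$ by minimality, and $|\eta_1|\le2N(\eta)$ by the triangle inequality.

Let $v_i$ be $\alpha_i$ in the dual basis, so that $\sum_i\|v_i\|_1\le2$. Draw $k$ items with probabilities $p_i$ proportional to $1/m+\|v_i\|_1$, and give each draw of item $i$ the weight $1/(kp_i)$.

Fix $j$, write $z_i=\langle\alpha_i,\eta\rangle$, and define
$$\psi_i(\eta,t)=\begin{cases}(z_i-t)_+-\ln(1-c_i)&\text{if }Y_{ij}=-1,\\ \min\{\ln(1/c_i),(t-z_i)_+\}&\text{if }Y_{ij}=1.\end{cases}$$
The loss of a failed item is $\ell(z_i)-\ln(1-c_i)$. The loss of a passed item is $\ell(-z_i)-\ell(-z_i-\ln(1/c_i))$. By (3), both equal $\mathbb E\psi_i(\eta,\xi)$.

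With $\Gamma=\Lambda(\eta)+m|t|$, we have
$$0\le\psi_i\le\ln(1/c_{\min})+|t|+2\|v_i\|_1N(\eta)\le6p_i\Gamma.$$
The functions $i\mapsto\psi_i(\eta,t)/(6p_i\Gamma)$ have pseudo-dimension $O(1)$. Indeed, whether the value at $i$ exceeds a given threshold is determined by the signs of at most three affine functions of $(\eta,t,\Gamma)\in\mathbb R^4$. So $d$ items with thresholds admit only $O(d^4)$ patterns.

Apply Theorem A.9 with $\gamma=\varepsilon/36$, $\nu=1/\kappa$ and $\delta=1/(10n)$, and take a union bound over $j$. For $k=O(\kappa\varepsilon^{-2}\log(\kappa n))$, with probability at least $9/10$,
$$\Big|\sum_i(w_i-1)\psi_i(\eta,t)\Big|\le\varepsilon\sum_i\psi_i(\eta,t)+\frac{\varepsilon\Gamma}{3\kappa}\qquad\text{for all }j,\eta,t.$$
Set $t=\xi$ and take expectations. Since $\mathbb E|\xi|=2\ln2\le2\ln(1/c_{\min})$, we have $\mathbb E\Gamma\le3\Lambda(\eta)$, and the claim follows. ∎
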